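# The min $k$-partition polytope of $K_n$ has extension complexity $3^{n-o(n)}$ for every $k\ge 3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponential size of the smallest exact linear formulations of the minimum $k$-partition problem. On the complete graph with $n$ vertices, $3^{n\pm o(n)}$ inequalities are necessary and sufficient for every $k\ge3$. This includes the clique partitioning polytope. The lower bound allows arbitrary auxiliary variables. It remains true if each inequality is replaced by a semidefinite constraint of order $o(n^2/\log^2 n)$, and it needs exactness only for polynomially bounded integer weights. For chordal graphs with clique number $\omega$ and polynomially many vertices, we show that the worst-case size is $\min(k,\omega)^{(1\pm o(1))\omega}$ for all $k\ge3$. No complexity-theoretic assumption is used.

## 1 Introduction

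In the minimum $k$-partition (M$k$P) problem, the vertices of an edge-weighted graph $G=(V,E)$ are split into at most $k$ classes so that the edges inside the classes have the least total weight. Weights may have either sign. A partition is encoded by $x\in\{0,1\}^E$, where $x_{uv}=1$ when $u$ and $v$ share a class. We write $P^k(G)$ for the convex hull of these vectors [1]. For $k\ge n$, the polytope $P^k(K_n)$ is the clique partitioning polytope [2].

Wang and Hijazi [3] showed that integer linear and semidefinite models of M$k$P only need constraints on the maximal cliques of a chordal extension of $G$. The continuous relaxations of their models are strong in experiments, but they are not exact. This raises two questions. How many constraints does an exact description of one clique require? Can a formulation exploit sparsity substantially better than by listing the partitions of each clique?

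**Contributions:** We answer both questions, up to lower-order terms in the exponent, for all $k\ge 3$.

1. The least number of inequalities in a linear extended formulation of $P^k(K_n)$ lies between $3^{n-O(\sqrt n\log n)}$ and $n3^n$ (Theorem 1). The upper bound comes from classical dynamic programming, and the lower bound is new. More generally, a formulation by semidefinite constraints of order at most $d$ needs $3^n n^{-O(\sqrt{n+d})}$ of them.
2. Every chordal graph with clique number $\omega$ requires $3^{\omega-o(\omega)}$ inequalities. Some chordal graphs with $O(\omega^7)$ vertices require $\min(k,\omega)^{(1-o(1))\omega}$, which matches enumeration over the cliques (Theorem 2).

**Outline:** Section 2 recalls the known formulations and lower bounds. Section 3 treats complete graphs and then sparse graphs. Section 4 lists the questions that remain open.

**Notation:** We write $[n]=\{1,\dots,n\}$ and $e(\xi)=\exp(2\pi\mathrm i\xi)$. The entrywise inner product of vectors or matrices is $\langle\cdot,\cdot\rangle$, and $|\cdot|_2$ is the associated norm. The largest absolute entry of a matrix $Z$ is $|Z|_\infty$. For $\xi\in(\mathbb R/\mathbb Z)^m$, we let $\|\xi\|$ be the largest distance of a coordinate of $\xi$ from $0$.

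## 2 Literature review

### 2.1 Exact formulations of M$k$P

An *$(r,d)$-formulation* of a set $Q\subseteq\mathbb R^E$ is a representation
$$Q=\{x:\ \exists u,\ (x,u)\in L,\ B_1(x,u)\succeq0,\dots,B_r(x,u)\succeq 0\},$$
where $L$ is an affine subspace and each $B_b$ is an affine map into the real symmetric matrices of some order at most $d$. Let $\operatorname{xc}_d(Q)$ be the least possible $r$. Then $\operatorname{xc}=\operatorname{xc}_1$ is the usual extension complexity. Passing to a face of a polytope or to a projection does not increase $\operatorname{xc}_d$.

Jensen's dynamic program over subsets [4] becomes a linear program by the flow construction of [5].

> **Model 1 (subset formulation for $K_n$, $k\le n$).** The nodes are the pairs $(S,j)$ with $S\subseteq V$ and $0\le j\le k$. For $j<k$ and $T\subseteq V\setminus S$, an arc labelled $T$ leads from $(S,j)$ to $(S\cup T,j+1)$. Send one unit of nonnegative flow from $(\emptyset,0)$ to $(V,k)$. Let $x_{uv}$ be the total flow on arcs whose label contains $u$ and $v$.

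Paths correspond to ordered partitions with possibly empty classes. Flow decomposition shows that Model 1 is exact, so
$$\operatorname{xc}(P^k(K_n))\le \min(k,n)\,3^n. \tag{1}$$
Algorithms can do better. For polynomially bounded integer weights, inclusion–exclusion solves M$k$P in time $2^nn^{O(1)}$ [6].

### 2.2 Chordal graphs

A graph is *chordal* if it has no induced cycle of length at least four. A *chordal extension* of $G$ is a chordal supergraph on the same vertices. A chordal graph on $n$ vertices has at most $n$ maximal cliques. These can be arranged in a *clique tree*, in which the cliques containing any given vertex form a subtree.

Suppose that each maximal clique is partitioned into at most $k$ classes and that these partitions agree on common edges. Then they are induced by one partition of $V$ into at most $k$ classes [3, Theorem 1]. This justifies the following standard model (compare [7]).

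> **Model 2 (clique-tree formulation).** For each maximal clique of a chordal extension, choose a probability distribution on its partitions into at most $k$ classes. Require neighbours in the clique tree to induce the same distribution on their intersection. Let $x_{uv}$ be the probability that $u$ and $v$ share a class.

Sampling along the tree shows that Model 2 is exact. If the extension has clique number $\omega$, then
$$\operatorname{xc}(P^k(G))\le n\min(k,\omega)^\omega. \tag{2}$$

### 2.3 Lower bounds on formulations

Lower bounds rest on the factorization theorems of Yannakakis [8] and of Gouveia, Parrilo and Thomas [9]. Fiorini et al. [10] proved an exponential bound for the cut polytope, and Kaibel and Weltge [11] obtained the base $1.5$. Their bound passes to $P^k(K_n)$ through a face. It is the best published base for this polytope that we know of.

Fawzi and Parrilo [12] proved exponential bounds for semidefinite constraints of fixed order. Constraints of unrestricted order were treated by Lee, Raghavendra and Steurer [13]. Recently, Kothari and Lin [14] and Pelleriti and Pokutta [15] obtained nearly exponential and exponential bounds for several problems in that model, without determining the base.

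For sparse instances, [16] and [17] show that an exponential dependence on the treewidth is necessary for certain polytopes. Lokshtanov, Marx and Saurabh [18] proved that the base $k$ is optimal for $k$-colouring algorithms parameterized by treewidth, assuming the Strong Exponential Time Hypothesis.

Three remarks place our results in this literature.

1. The cut polytope of $K_n$ has $2^{n-1}$ vertices, so no improvement of the bound for that face could give Theorem 1.
2. Our semidefinite bounds have the optimal base but restrict the order of the constraints. They are incomparable with [13–15].
3. Several tools are borrowed. The final comparison of averages follows the corruption method [19, 20]. Lemma 2 uses the empty-sphere idea behind hypermetric inequalities [21]. Lemma 4 combines a rescaling as in [22] with outlier removal as in [23]. Lemma 6 is in the spirit of Chang's treatment of large Fourier coefficients [24], and Lemma 7 is a robust version of Prony's annihilating filter. The encoding in Theorem 2 follows [18].

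## 3 Main results

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all $n\ge3$, $k\ge3$ and $d\ge1$. Suppose that $Q\supseteq P^k(K_n)$ has an $(r,d)$-formulation, and that*
$$\inf_{x\in Q}\langle w,x\rangle=\min_{x\in P^k(K_n)}\langle w,x\rangle$$
*for every integer vector $w$ with entries in $[-n^C,n^C]$. Then*
$$r\ \ge\ 3^n\,n^{-C\sqrt{n+d}}.$$
*In particular, $3^{n-O(\sqrt n\log n)}\le\operatorname{xc}(P^k(K_n))\le n3^n$.*

The proof maps partitions to a lattice of small dimension by a random linear map. We build valid inequalities whose slack equals $1$ at the origin and vanishes on random halves of many cubes through the origin. Each constraint of a formulation contributes a nonnegative share of this slack. With high probability, that share vanishes on all the nonzero points of some cube. Fourier analysis then shows that it is small at the origin too. Many constraints are therefore needed to supply the slack at the origin.

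In Sections 3.1–3.4 we work with $K_{n+3}$, where $n\ge2$ and $d\le(n+3)^2$. All implied constants are absolute. Set
$$R=49^3,\qquad D=3R,\qquad \nu=\Big\lceil\sqrt{2D(d+2n)}\,\Big\rceil,\qquad m=6D\nu .$$
Thus $m=O(\sqrt{n+d})=O(n)$.

### 3.1 A family of valid inequalities

Take $m$ Boolean variables $y_{\sigma li}$ and $y'_{\sigma li}$, where $\sigma\in[3]$, $l\in[D]$ and $i\in[\nu]$. We call $\sigma$ the *type* of the variable. Two variables *conflict* if both are primed or both are unprimed, and their pairs $(\sigma,i)$ differ. Let $\operatorname{con}(y)$ be the sum of the products of all conflicting pairs. For $t\in[D]^{\nu\times\nu}$, define
$$g_t(y)=1-\sum_{\sigma,i,j}y_{\sigma,t_{ij},i}\;y'_{\sigma,t_{ij},j}+3\nu^2\operatorname{con}(y).$$
The absolute values of its coefficients sum to at most $m^4$.

**Lemma 1.** *The polynomial $g_t$ is nonnegative on $\{0,1\}^m$, and $g_t(0)=1$. If $t_{ij}\in I\subseteq[D]$, then for each $\sigma$ it vanishes at the point with support $\{y_{\sigma li},y'_{\sigma lj}:l\in I\}$.*

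*Proof.* The subtracted sum has $3\nu^2$ terms, so $g_t(y)\geq 0$ when $\operatorname{con}(y)\ge1$. When $\operatorname{con}(y)=0$, at most one of these terms is nonzero. At the stated point there is no conflict and exactly one term is nonzero. ∎

Let $\Lambda$ be the lattice of integer $m\times3$ matrices with zero row sums. Its rows are indexed by the Boolean variables, which we now also write as $y_\alpha$, $\alpha\in[m]$. Put
$$\rho_1=(1,-1,0),\qquad\rho_2=(0,1,-1),\qquad\rho_3=(-1,0,1),$$
and let $\rho(\alpha)=\rho_\sigma$ when $y_\alpha$ has type $\sigma$. For $I\subseteq[D]$, let $Y^{\sigma ij}_I\in\Lambda$ have the rows $y_{\sigma li}$ and $y'_{\sigma lj}$, $l\in I$, equal to $\rho_\sigma$, and all other rows zero.

**Lemma 2.** *Obtain $F_t(Z)$ from $g_t$ by replacing each monomial $y_\alpha y_\beta$ with $\langle Z_\alpha,Z_\beta\rangle/\langle\rho(\alpha),\rho(\beta)\rangle$ and then adding*
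$$3m^4\sum_\alpha\langle Z_\alpha,Z_\alpha-\rho(\alpha)\rangle ,$$
*where $Z_\alpha$ is row $\alpha$ of $Z$. Let $K=12m^5$. Then*
$$0\le F_t(Z)\le K(1+|Z|_\infty)^2\qquad(Z\in\Lambda).$$
*Moreover $F_t(0)=1$, and $F_t(Y_I^{\sigma ij})=0$ whenever $t_{ij}\in I$.*

*Proof.* The denominators equal $2$ or $-1$. If $Z_\alpha=y_\alpha\rho(\alpha)$ for all $\alpha$, with $y$ Boolean, then $F_t(Z)=g_t(y)$ and Lemma 1 applies.

Otherwise, call a row *bad* if $Z_\alpha\notin\{0,\rho(\alpha)\}$. A bad row has squared norm $2$ or at least $6$. In the first case $\langle Z_\alpha,\rho(\alpha)\rangle\le1$. In the second case $\langle Z_\alpha,\rho(\alpha)\rangle\le|Z_\alpha|_2^2/\sqrt3$. Hence every bad row satisfies
$$\langle Z_\alpha,Z_\alpha-\rho(\alpha)\rangle\ge|Z_\alpha|_2^2/3,$$
while the other rows contribute zero to the added sum. The largest squared row norm, say $s$, is attained by a bad row. The added term is therefore at least $m^4s$, and the rest of $F_t$ is at least $-m^4s$.

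For the upper bound, each inner product involving $Z$ is at most $3(1+|Z|_\infty)^2$ in absolute value. ∎

This step explains the base $3$. With four classes, the vectors $(1,-1,0,0)$ and $(0,0,1,-1)$ are orthogonal, and the substitution fails.

Let $C_0\ge1$ be the absolute constant of Lemma 7 below, and set
$$W=\lceil12C_0K\nu^2\rceil,\quad M=4Wn^4,\quad q=4nM+1,\quad \Phi=Kq^2,\quad p=(nM+1)^{-2m}.$$
The first four numbers are $n^{O(1)}$.

A *colouring* is a vector $c\in[3]^n$, with classes $S_s(c)=\{v\in[n]:c_v=s\}$. We extend it by $c_{n+s}=s$ for $s\in[3]$, and call the last three vertices *anchors*. Each colouring gives a vertex $x^c$ of $P^k(K_{n+3})$.

Choose the following independently and uniformly:
$$t\in[D]^{\nu\times\nu},\qquad h_1,\dots,h_n\in\{0,\dots,M-1\}^m,\qquad h_{n+1},h_{n+2}\in\{-nM,\dots,0\}^m.$$
Put $h_{n+3}=-\sum_{v\le n+2}h_v$. Let $Z(c)\in\Lambda$ be the matrix whose column $s$ is the sum of the $h_v$ with $v\le n+3$ and $c_v=s$. Then $|Z(c)|_\infty\le2nM$. Given $h_1,\dots,h_n$, the first two columns of $Z(c)$ are uniform on a box of $1/p$ points that contains zero. Hence
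$$\Pr[Z(c)=0]=p,\qquad \Pr[Z(c)=Y]\le p\quad(Y\in\Lambda). \tag{3}$$
Define the random function $f(c)=F_t(Z(c))$. It takes values in $[0,\Phi]$.

A *block* is a pair $(A,B)$ of positive semidefinite matrix functions of a common order at most $d$. Here $A$ depends only on $(h,t)$, $B$ depends only on $c$, and $\langle A,B(c)\rangle\le f(c)$ for all $h,t,c$.

**Lemma 3.** *If $Q$ satisfies the hypotheses of Theorem 1 for $K_{n+3}$, with $C$ large enough, then there are $r+1$ blocks with $f(c)=\sum_{b=0}^r\langle A_b,B_b(c)\rangle$.*

*Proof.* With the convention $x_{vv}=1$, we have
$$Z(c)_{\alpha s}=\sum_vh_{v\alpha}\,x^c_{v,n+s},\qquad\langle Z(c)_\alpha,Z(c)_\beta\rangle=\sum_{u,v}h_{u\alpha}h_{v\beta}\,x^c_{uv}.$$
So $2f(c)=\ell(x^c)$ for an affine function $\ell$ with integer coefficients of size $n^{O(1)}$. The function
$$\ell_0(x)=\sum_{v\le n}\Big(1-\sum_{s=1}^3x_{v,n+s}\Big)+(2n+1)\sum_{s<s'}x_{n+s,n+s'}$$
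vanishes at every $x^c$ and is at least $1$ at every other partition vector. Add to $\ell$ the multiple of $\ell_0$ given by the sum of the absolute coefficients of $\ell$. The result is nonnegative on $P^k(K_{n+3})$, equals $2f(c)$ at $x^c$, and still has integer coefficients of size $n^{O(1)}$. By hypothesis it is nonnegative on $Q$.

The rest is the standard factorization argument [8, 9]. Replace $L$ by the affine hull of the feasible pairs $(x,u)$. Restrict each $B_b$ to the orthogonal complement of its kernel at a relative interior point. This kernel is annihilated at every feasible point, and hence on $L$. The feasible set is thus unchanged, and the system is now strictly feasible.

Conic duality writes our affine function on $L$ as a nonnegative constant plus $\sum_b\langle A_b,B_b(x,u)\rangle$, with $A_b\succeq0$. Evaluate at a fixed lift of each $x^c$ and divide by two. The constant is one more block, of order one. ∎

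### 3.2 The structure of a block

Fix a block $(A,B)$ and write $\varphi(c)=\langle A,B(c)\rangle$. We discard blocks with $B\equiv0$. After restricting to the sum of the ranges of the $B(c)$, we may assume that $\sum_cB(c)\succ0$.

**Lemma 4.** *The colourings can be split into at most $3n$ sets $P$, each with a matrix $N_P\succ0$, such that*
$$\langle N_P^{-1},B(c)\rangle\le\frac{4dn}{|P|}\quad(c\in P),\qquad\langle A,N_P\rangle\le\Phi+\sum_{c\in P}\varphi(c).$$
*The sets and matrices do not depend on $(h,t)$.*

*Proof.* Let $d'\le d$ be the order of the block, and let $N_0$ maximize the determinant over the convex hull of the $B(c)$. Then $\langle A,N_0\rangle\le\Phi$. First-order optimality gives $\langle N_0^{-1},B(c)\rangle\le d'$ for all $c$. For any set $P$, put $N_P=N_0+\sum_{c\in P}B(c)$. This satisfies the second inequality of the lemma. The arithmetic–geometric mean inequality gives
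$$0\le\ln\det N_P-\ln\det N_0\le d'\ln(1+3^n)\le2dn.$$

Let $X$ be the set of colourings not yet assigned, and start with $P=X$. While some $c\in P$ has $\langle N_P^{-1},B(c)\rangle>4dn/|X|$, delete it from $P$. By concavity, each deletion lowers $\ln\det N_P$ by more than $4dn/|X|$. So at most half of $X$ is deleted, and the surviving set satisfies the first inequality. Repeat with the deleted colourings. There are at most $1+n\log_23\le3n$ rounds. ∎

**Lemma 5.** *With probability at least $1-3^{-n}$, there is a pair $(i,j)$ such that $\varphi(c)=0$ whenever $Z(c)=Y_I^{\sigma ij}$ for some $\sigma$ and some nonempty $I$.*

*Proof.* Fix $h$. Let $V_{ijl}$ be the sum of the ranges of the $B(c)$ for which $Z(c)=Y_I^{\sigma ij}$ with some $\sigma$ and some $I\ni l$. For $l=t_{ij}$, these colourings have $f(c)=0$ by Lemma 2. Since $A$ and $B(c)$ are positive semidefinite, $A$ annihilates $V_{i,j,t_{ij}}$.

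Reveal the entries $t_{ij}$ one at a time, and let $V^*$ be the sum of the spaces $V_{i,j,t_{ij}}$ revealed so far. Call step $(i,j)$ *open* if, just before it, some $V_{ijl}$ is not contained in $V^*$. If a step is not open, then $A$ annihilates $V_{ijl}$ for every $l$, and this pair is as required.

In an open step, $\dim V^*$ increases with conditional probability at least $1/D$. So the expectation of $2^{-\dim V^*}\mathbf 1[\text{all steps so far are open}]$ is multiplied by at most $1-1/(2D)$ in each step. Since $\dim V^*\le d$, all steps are open with probability at most $2^d\exp(-\nu^2/(2D))\le3^{-n}$. ∎

### 3.3 Two Fourier estimates

Let $\mathbb G=(\mathbb Z/q\mathbb Z)^{m\times3}$. We identify its elements with the integer matrices that have entries in $[-2nM,2nM]$. In particular $Z(c)\in\mathbb G$. A *frequency* is an element $\theta$ of $(q^{-1}\mathbb Z/\mathbb Z)^{m\times3}$, with columns $\theta_1,\theta_2,\theta_3$. Colour indices are read modulo $3$.

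Call a set of frequencies *$\sigma$-sparse* if there are $\xi_1,\dots,\xi_R\in(\mathbb R/\mathbb Z)^m$ such that each of its members satisfies
$$\|\theta_\sigma-\theta_{\sigma+1}-\xi_a\|\le\frac1{2W}\quad\text{for some }a\in[R].$$

**Lemma 6.** *Let $P$ be a fixed set of colourings on which each of the maps $S_\sigma$ and $S_{\sigma+1}$ takes every value at most $T$ times. Let $U(c)$, $c\in P$, be fixed real matrices of a common size with $|U(c)|_2\le1$. Put*
$$\widehat U(\theta)=\sum_{c\in P}U(c)\,e(\langle\theta,Z(c)\rangle).$$
*For $\eta>0$, the set $\{\theta:|\widehat U(\theta)|_2>\eta\}$ fails to be $\sigma$-sparse with probability at most $(3q^{3m}|P|T/\eta^2)^4$.*

*Proof.* We write the proof for $\sigma=1$. The other cases only rename the colours. Put $\varepsilon=1/(8W)$, and call $\theta$ *large* if $|\widehat U(\theta)|_2>\eta$.

For a sequence of frequencies $\theta^1,\theta^2,\dots$, define
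$$\Sigma_0=\{0\},\qquad\Sigma_l=\Sigma_{l-1}+\{\theta^l_s-\theta^l_{s'}:s,s'\in[3]\}.$$
The set $\Sigma_l$ is symmetric, contains $0$, and has at most $7^l$ elements. Call the sequence *independent* if, for each $l$, the point $\theta^l_1-\theta^l_2$ has distance more than $4\varepsilon$ from $\Sigma_{l-1}+\Sigma_{l-1}$.

Suppose that there is no independent sequence of four large frequencies. Take a maximal independent sequence of large frequencies, of length $l\le3$. The at most $49^3$ points of $\Sigma_l+\Sigma_l$ then show that the large frequencies form a $1$-sparse set. There are at most $q^{12m}$ sequences of length four. By Markov's inequality and a union bound, it suffices to prove
$$\mathbb E\prod_{l=1}^4|\widehat U(\theta^l)|_2^2\le(3|P|T)^4 \tag{4}$$
for each fixed independent sequence.

Expand the product. The anchor terms cancel, so the left side of (4) is at most
$$\sum_{\bar c^1,\dots,\bar c^4\in P}\ \sum_{c^1,\dots,c^4\in P}\ \prod_{v=1}^n\big|\mathbb E\,e(\langle\zeta_v,h_v\rangle)\big|,\qquad\zeta_v=\sum_{l=1}^4\big(\theta^l_{c^l_v}-\theta^l_{\bar c^l_v}\big). \tag{5}$$
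If $\|\zeta_v\|>\varepsilon$, summing a geometric series bounds the factor of $v$ by $1/(2M\varepsilon)=n^{-4}$.

Call two colours $s,s'$ *close at level $l$* if $\theta^l_s-\theta^l_{s'}$ is within $2\varepsilon$ of $\Sigma_{l-1}$. By independence, colours $1$ and $2$ are not close, and colour $3$ is not close to both. Hence some $s_l\in\{1,2\}$ is close to no other colour at level $l$.

Fix $\bar c^1,\dots,\bar c^4$. Call a tuple in $[3]^4$ *resonant at $v$* if using it for $(c_v^1,\dots,c_v^4)$ gives $\|\zeta_v\|\le\varepsilon$. If two tuples resonant at $v$ agree after position $l$, then their entries in position $l$ are equal or close at level $l$. So either both of these entries equal $s_l$, or neither does.

Let $J_l$ be the set of vertices $v$ at which some resonant tuple ends with $(s_l,c^{l+1}_v,\dots,c^4_v)$. This set does not depend on $c^1,\dots,c^l$. By the preceding paragraph, $\|\zeta_v\|>\varepsilon$ for every $v$ in the symmetric difference $S_{s_l}(c^l)\triangle J_l$. A vertex lies in at most four of these differences, so the product in (5) is at most
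$$\prod_{l=1}^4n^{-|S_{s_l}(c^l)\triangle J_l|}.$$
Sum over $c^1,c^2,c^3,c^4$ in this order. Each summation contributes a factor of at most $T\sum_{S\subseteq[n]}n^{-|S|}\le3T$. Summing over the $\bar c^l$ gives (4). ∎

For $\psi:\mathbb G\to\mathbb R$, write $\widehat\psi(\theta)=\sum_Y\psi(Y)e(\langle\theta,Y\rangle)$. In the next lemma, the weight function does not depend on where the large frequencies lie.

**Lemma 7.** *There is an absolute constant $C_0$ with the following property, whatever the values of $W\ge8$ and $M$. For each $(\sigma,i,j)$ there is a function $\mu_{\sigma ij}:\mathbb G\to\mathbb R_+$ with*
$$\sum_Y\mu_{\sigma ij}(Y)(1+|Y|_\infty)^2\le C_0/W \tag{6}$$
*such that, whenever $\psi\ge0$, $\eta\ge 0$ and $\{\theta:|\widehat\psi(\theta)|>\eta\}$ is $\sigma$-sparse,*
$$\psi(0)\le\sum_{I\ne\emptyset}\psi(Y_I^{\sigma ij})+\sum_Y\mu_{\sigma ij}(Y)\psi(Y)+8^R\eta. \tag{7}$$

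*Proof.* Write $Y_l=Y^{\sigma ij}_{\{l\}}$. For a summable function $\lambda$ on a power of $\mathbb Z$, put $\widetilde\lambda(\beta)=\sum_z\lambda(z)e(-\langle z,\beta\rangle)$. For $\lambda$ on $\mathbb Z^D$, Fourier inversion gives
$$\lambda[\psi]:=\sum_z\lambda(z)\,\psi\Big(\sum_lz_lY_l\Big)=\frac1{|\mathbb G|}\sum_\theta\widehat\psi(\theta)\,\widetilde\lambda\big(\langle\theta,Y_1\rangle,\dots,\langle\theta,Y_D\rangle\big), \tag{8}$$
where the argument of $\psi$ is reduced modulo $q$.

Let $\Delta:\mathbb Z\to\mathbb R$ equal $1$ at $0$, equal $-1$ at $1$, and vanish elsewhere. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define $\gamma:\mathbb Z\to\mathbb C$ by
$$\widetilde\gamma(\beta)=(1-e(-\beta))\,\chi(W\beta)\qquad(|\beta|\le1/2).$$
This function is supported on an interval of length $4/W$. It is $O(1/W)$, and its fourth derivative is $O(W^3)$. The direct estimate and four integrations by parts give $|\gamma(z)|=O(W^{-2}(1+|z|/W)^{-4})$. Therefore
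$$\sum_z|\gamma(z)|\Big(1+\frac{|z|}W\Big)^2=O(1/W),\qquad\sum_z|\Delta(z)|\Big(1+\frac{|z|}W\Big)^2\le5. \tag{9}$$

Split $[D]$ into triples $T_1,\dots,T_R$, and put
$$\lambda_a(z)=\prod_{l\in T_a}|\gamma(z_l)|\prod_{l\notin T_a}\big(|\Delta(z_l)|+|\gamma(z_l)|\big).$$
Let $\mu_{\sigma ij}$ be the image in $\mathbb G$ of the measure $\sum_a\lambda_a$ under $z\mapsto Y=\sum_lz_lY_l$. The $Y_l$ have disjoint supports, and reduction modulo $q$ does not increase absolute values. Thus $1+|Y|_\infty\le W\prod_l(1+|z_l|/W)$. By (9), the left side of (6) is $O(W^2\cdot W^{-3})$, which proves (6).

Now let $\xi_1,\dots,\xi_R$ witness sparsity. For $l\in T_a$, let $\beta_l^0$ be the sum of the coordinates $y_{\sigma li}$ and $y'_{\sigma lj}$ of $\xi_a$. On $\mathbb Z^{T_a}$, define
$$E_a(z)=\prod_{l\in T_a}e(z_l\beta_l^0)\Delta(z_l),\qquad L_a(z)=\prod_{l\in T_a}e(z_l\beta_l^0)\gamma(z_l),\qquad H_a=E_a-L_a.$$
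Then $|\widetilde H_a|\le|\widetilde E_a|\le8$. Also $\widetilde H_a(\beta)=0$ if $\|\beta_l-\beta_l^0\|\le1/W$ for all $l\in T_a$. This condition holds for $\beta_l=\langle\theta,Y_l\rangle$ whenever $\|\theta_\sigma-\theta_{\sigma+1}-\xi_a\|\le1/(2W)$. Hence (8) gives
$$|(H_1\otimes\dots\otimes H_R)[\psi]|\le8^R\eta.$$

Finally, apply to $\psi$ the telescoping identity
$$\bigotimes_aE_a=\bigotimes_aH_a+\sum_{a=1}^RH_1\otimes\dots\otimes H_{a-1}\otimes L_a\otimes E_{a+1}\otimes\dots\otimes E_R .$$
The left side gives $\psi(0)$ plus a combination of the $\psi(Y_I^{\sigma ij})$, $I\neq\emptyset$, with coefficients of modulus one. Term $a$ of the last sum is bounded pointwise in modulus by $\lambda_a$. This proves (7). ∎

### 3.4 The lower bound for complete graphs

**Proposition 1.** *If $f$ is the sum of the functions $\langle A,B(c)\rangle$ of $r'$ blocks, then $r'\ge3^nn^{-O(m)}$.*

*Proof.* Put
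$$\mu=\sum_{\sigma,i,j}\mu_{\sigma ij},\qquad\Gamma=48(8^R+1)\,dn\,\Phi q^{3m},\qquad\delta=\frac{12(8^R+1)dn}{\Gamma}\le\frac p{4\Phi}.$$
Fix a block and a set $P$ from Lemma 4. We claim that
$$\mathbb E\sum_{c\in P:\,Z(c)=0}\varphi(c)\ \le\ \mathbb E\sum_{c\in P}\big(\mu(Z(c))+\delta\big)\varphi(c)+5\Gamma^{12}\Phi. \tag{10}$$
This is clear if $|P|<\Gamma^3$, so assume $|P|\ge\Gamma^3$.

*Splitting $P$ by type.* Call a pair $(s,S)$ *heavy* if more than $|P|^{2/3}$ members of $P$ have $S_s(c)=S$. Each colour has at most $|P|^{1/3}$ heavy sets, and two classes determine a colouring. So the set $P_0$ of members of $P$ with at least two heavy classes has size at most $3|P|^{2/3}\le3|P|/\Gamma$. Every other member has an index $\sigma$ for which neither class $\sigma$ nor class $\sigma+1$ is heavy. Assign it to $P_\sigma$ for one such $\sigma$.

*Normalizing.* Put
$$U(c)=\frac{|P|}{4dn}N_P^{-1/2}B(c)N_P^{-1/2},\qquad A'=\frac{4dn}{|P|}N_P^{1/2}AN_P^{1/2},\qquad\tau=\operatorname{tr}A'.$$
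For $c\in P$, Lemma 4 gives $|U(c)|_2\le\operatorname{tr}U(c)\le1$. Also $|A'|_2\le\tau$, so $\varphi(c)=\langle A',U(c)\rangle\le\tau$. The second inequality of Lemma 4 reads
$$\tau|P|\le4dn\Big(\Phi+\sum_{c\in P}\varphi(c)\Big). \tag{11}$$

*The exceptional event.* Apply Lemma 6 to each of $P_1,P_2,P_3$, with $T=|P|^{2/3}$ and $\eta=|P|/\Gamma$. Each application fails with probability at most
$$(3q^{3m}\Gamma^2|P|^{-1/3})^4\le\Gamma^{12}/|P|.$$
Together with Lemma 5, the total failure probability is at most $4\Gamma^{12}/|P|$. This event contributes at most $4\Gamma^{12}\Phi$ to the left side of (10).

*Outside the exceptional event.* Let $\psi_\sigma(Y)$ be the sum of $\varphi(c)$ over the $c\in P_\sigma$ with $Z(c)=Y$. Then $\widehat\psi_\sigma(\theta)=\langle A',\widehat U(\theta)\rangle$, where $\widehat U$ is formed over $P_\sigma$. So the frequencies with $|\widehat\psi_\sigma(\theta)|>\tau|P|/\Gamma$ form a $\sigma$-sparse set.

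Apply Lemma 7 with the pair $(i,j)$ from Lemma 5. The first sum in (7) vanishes. Adding the three types and $P_0$, we obtain
$$\sum_{c\in P:\,Z(c)=0}\varphi(c)\le\sum_{c\in P}\mu(Z(c))\varphi(c)+3(8^R+1)\frac{\tau|P|}\Gamma .$$
By (11), the last term is at most $\delta(\Phi+\sum_{c\in P}\varphi(c))$. This proves (10).

*Summing.* Add (10) over all sets $P$ and all blocks:
$$\mathbb E\sum_{c:\,Z(c)=0}f(c)\le\mathbb E\sum_c\mu(Z(c))f(c)+\delta\,\mathbb E\sum_cf(c)+15\,r'n\Gamma^{12}\Phi .$$
The left side equals $3^np$, by (3) and $F_t(0)=1$. By Lemma 2, (3) and (6), the first term on the right is at most $3^np\cdot3\nu^2KC_0/W\le3^np/4$. The second is at most $3^n\delta\Phi\le3^np/4$. Therefore
$$r'\ge\frac{3^np}{30n\Gamma^{12}\Phi}=3^nn^{-O(m)}.\qquad∎$$

*Proof of Theorem 1.* We have $r\ge1$, since an affine subspace containing two partition vectors has an unbounded coordinate. This settles the cases $n\le4$ and $d>n^2$, in which the claimed bound is at most $1$ for large $C$. In the other cases, apply Lemma 3 and Proposition 1 with $n-3$ in place of $n$. They give $2r\ge r+1\ge3^nn^{-O(\sqrt{n+d})}$. The upper bound is (1). ∎

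The bound also survives the addition of $o(n)$ binary variables.

**Corollary 1.** *Let $n,k\ge3$. Take an $(r,d)$-formulation and require $z$ of its variables to be binary. If the feasible vectors $x$ have convex hull $P^k(K_n)$, then $2^z(r+1)\ge3^nn^{-O(\sqrt{n+d})}$.*

*Proof.* As above, we may assume $n\ge5$ and $d\le n^2$. Fixing the binary variables gives at most $2^z$ subsets of $P^k(K_n)$, each with an $(r,d)$-formulation. Every $x^c$ is an extreme point, so it can be assigned to one of these subsets. Apply the duality argument of Lemma 3 to each subset that receives a colouring, and set its matrices $B_b(c)$ to zero on colourings assigned elsewhere. This writes $f$ as a sum of at most $2^z(r+1)$ blocks, and Proposition 1 applies. ∎

### 3.5 Sparse graphs

By Theorem 1, the exponential cost of an isolated clique does not depend on $k\ge3$. The dependence on $k$ returns when small cliques are attached to it.

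**Theorem 2.** *Let $k\ge3$ and $d\le\omega$. The $o(1)$ terms below tend to zero as $\omega\to\infty$, uniformly in $k$, $d$ and $G$.*

1. *Every chordal graph $G$ with $n$ vertices and clique number $\omega$ satisfies*
$$3^{(1-o(1))\omega}\le\operatorname{xc}_d(P^k(G))\le n\min(k,\omega)^\omega .$$
2. *For every large $\omega$, there is a chordal graph $G$ with clique number $\omega$ and $O(\omega^7)$ vertices such that*
$$\operatorname{xc}_d(P^k(G))\ge\min(k,\omega)^{(1-o(1))\omega}.$$

*Proof.* The polytope $P^k(G)$ projects onto $P^k(K_\omega)$, so part 1 follows from Theorem 1 and (2).

For part 2, let $a=\min(k,\lfloor\omega/\ln\omega\rfloor)$, and let $g$ be the least integer with $a^g\ge\omega$. Then $a^g\le\omega^2$ and $g=O(\log\omega)$. Put $b=\lfloor g\log_3a\rfloor$ and $s=\lfloor(\omega-a)/g\rfloor$. Start with a clique on $\omega$ vertices. In it, designate $a$ anchors and $s$ disjoint groups of $g$ further vertices. Every vertex added later will be adjacent to all anchors.

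Consider the partitions that separate the anchors and put every other vertex with an anchor. These are the colourings with $a$ colours. They span a face, obtained by first setting $x=0$ between anchors and then making the inequalities $\sum_{u\text{ anchor}}x_{uv}\le1$ tight. Further equations $x_{uv}=0$ define subfaces. With them we can require adjacent vertices to have different colours, and we can restrict a vertex to a list of colours.

*Forbidding a pattern.* Suppose that $v_1,\dots,v_L$ must not simultaneously receive the colours $\gamma_1,\dots,\gamma_L$. For each $i$, add a vertex $w_i$ with list $\{1,2\}$. If $\gamma_i=2$, require $w_i$ to differ from $v_i$. Otherwise, add a vertex with list $\{\gamma_i,2\}$ that must differ from both $v_i$ and $w_i$. These conditions can always be met, and $w_i$ can receive colour $2$ exactly when $v_i$ does not have colour $\gamma_i$.

Next add a cycle of length $2L+1$ that must be properly coloured. For $i\le L$, its $i$th vertex has list $\{1,2,3\}$ and must differ from $w_i$. Its other vertices have list $\{2,3\}$. If every $w_i$ has colour $1$, the odd cycle cannot be coloured. Otherwise, two consecutive cycle vertices have different pairs of available colours. Give the first a colour that is unavailable to the second, and colour greedily around the cycle, ending at the second. Thus at most $4L+1$ new vertices forbid exactly the given pattern.

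*Encoding a larger complete graph.* Fix a surjection $[a]^g\to[3]^b$ and apply it to each group. A colouring of the initial clique then determines some $c\in[3]^{bs}$, and every $c$ arises. For each pair $\{i,j\}\subseteq[bs]$, add a vertex $o_{ij}$ with list $\{1,2\}$. Join it to the at most two groups that determine $c_i$ and $c_j$. By forbidding at most $a^{2g}\le\omega^4$ patterns of length at most $2g+1$, force $o_{ij}$ to have colour $1$ exactly when $c_i=c_j$.

Complete each pattern gadget, together with its vertices $v_i$ and the anchors, to a clique. No condition is imposed on the extra edges. This clique has $a+O(g)\le\omega$ vertices. The resulting graph $G$ is built by gluing cliques along cliques, so it is chordal with clique number $\omega$. It has $O((bs)^2\omega^4g)=O(\omega^7)$ vertices.

The coordinates that join the $o_{ij}$ to the first anchor project our face onto $P^3(K_{bs})$. Moreover,
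$$bs\ln3=(1-o(1))\,\omega\ln a=(1-o(1))\,\omega\ln\min(k,\omega).$$
Since $d\le\omega=O(bs)$, Theorem 1 gives the claim. ∎

## 4 Conclusion

For every $k\ge3$, the subset formulation has the optimal exponent among exact linear formulations of M$k$P on complete graphs. The clique-tree formulation has the optimal worst-case exponent in the clique number. For $k=3$, it is optimal on every chordal graph up to a factor $n\,3^{o(\omega)}$. Semidefinite constraints whose order is at most the clique number, as in the clique-based model of [3], do not improve these exponents. By contrast, the weights used in Theorem 1 can be handled by inclusion–exclusion in time $2^nn^{O(1)}$.

The constants in our proof are very large, so the bounds say nothing about instances of practical size. Three questions remain open. First, we do not know whether semidefinite constraints of unrestricted order can lower the base $3$. Second, the factor $n^{O(\sqrt n)}$ in the linear bound may be reducible to a polynomial. Third, for $k\ge4$ it would be useful to know which features of a chordal graph determine its position between the two bounds of Theorem 2.
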